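# The largest possible improvement in estimating the scale matrix of an elliptically symmetric distribution in high and low dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multivariate additive model with elliptical noise, $p$ responses and $m$ residual degrees of freedom, under invariant quadratic loss. Haddouche, Fourdrinier and Mezoued gave conditions for an estimator $a_0(S+SS^+G)$ of the scale matrix to improve on the best multiple $a_0S$ of the residual matrix. We determine how large such an improvement can be. Let $k=p\wedge m\ge3$ and $\gamma=k/(p\vee m)$.

For noise with finite fourth moments and corrections $G$ depending on $S$ only, the largest risk reduction at a given scale matrix is the value of a scalar problem, up to a factor controlled by the kurtosis. For bounded kurtosis this factor tends to one as $k\to\infty$ and $\gamma\to0$.

Scale equivariant estimators gain at most order $k\gamma$. Under a fixed non-degenerate variance mixture of normals with more than four moments, order $k\sqrt\gamma$ is always attainable, and the exact order depends on the regularity of the mixing law. For $\mathrm{Beta}(\alpha,\beta)$ mixing it is $k\gamma^{\beta/2}$ if $\beta<1/2$ and $k\gamma^{\beta/(2\beta+1)}$ if $\beta>1/2$. For a Student noise matrix with $\nu>4$ degrees of freedom, the largest relative reduction is asymptotic to $\pi^{-2}\sqrt{p/m}\,\log(m/p)$ as $p\to\infty$ and $m/p\to\infty$.

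*AMS 2010 subject classifications:* 62H12, 62C15, 62C20.

*Keywords:* Elliptically symmetric distributions, High-dimensional statistics, Quadratic loss, Risk lower bounds, Variance mixtures of normals.

## 1. Introduction

An $n\times p$ matrix $Y$ is observed in the model
$$Y=M+\mathcal E,\qquad \mathcal E\ \text{ with density }\ |\Sigma|^{-n/2}f\{\operatorname{tr}(\mathcal E\Sigma^{-1}\mathcal E^\top)\}.\tag{1}$$
The generator $f$ is known, and the columns of $M$ lie in a known subspace of dimension $q<n$. The rows of $\mathcal E$ share one radial variable, so they are in general dependent. The positive definite matrix $\Sigma$ is estimated under the loss
$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2.\tag{2}$$

Let $S$ be the residual sum of squares matrix, with $m=n-q$ degrees of freedom, and let $a_0S$ be its best multiple. Haddouche, Fourdrinier and Mezoued [10] studied the symmetric estimators
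$$\hat\Sigma=a_0\{S+SS^+G(Z,S)\},\tag{3}$$
where $Z$ is the statistic that estimates the mean. When $m\ge p$, every symmetric estimator based on $(Z,S)$ has this form. When $m<p$, the form says that the columns of $\hat\Sigma$ lie in the column space of $S$.

In the normal case, improvements on $a_0S$ under (2) are due to Olkin and Selliah [18] and Haff [11] for invertible $S$, and to Konno [15] for singular $S$. Elliptical models were treated by Kubokawa and Srivastava [16] under Stein's loss, and in [9] under a data-based loss. For the loss (2), [10] gives sufficient conditions on $G$ when $\int_t^\infty f/f(t)$ is bounded above and below. Their simulations, for the normal law and a beta mixture of normals, show risk reductions under 7%. For independent elliptical rows, which is a different model, [14] studies asymptotic optimality among rotation equivariant estimators. None of these works determines the largest gain of an estimator (3) that improves on $a_0S$ everywhere.

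That is the aim of this paper. Throughout,
$$k=p\wedge m\ge3,\qquad N=p\vee m,\qquad \gamma=k/N.$$
Let $\mathcal G_0$ be the supremum of the risk reduction at one prescribed parameter, over all estimators (3) whose risk nowhere exceeds that of $a_0S$. We reduce $\mathcal G_0$ to a scalar problem. We then solve that problem for normal noise multiplied by $\sqrt V$, where $V$ has a fixed law. The orders in Table 1 hold uniformly in $3\le k\le N$, whether $S$ is invertible or singular.

**Table 1.** Order of the largest risk reduction.

| Law of $V$ | Order of $\mathcal G_0/k$ |
|---|---|
| One point (normal noise) | $\gamma$ |
| Two points | $\gamma^{1/2}$ |
| Inverse gamma (Student noise, $\nu>4$) | $\gamma^{1/2}\log(e/\gamma)$ |
| $\mathrm{Beta}(\alpha,\beta)$, $\beta>1/2$ | $\gamma^{\beta/(2\beta+1)}$ |
| $\mathrm{Beta}(\alpha,1/2)$ | $\gamma^{1/4}\log^{1/2}(e/\gamma)$ |
| $\mathrm{Beta}(\alpha,\beta)$, $\beta<1/2$ | $\gamma^{\beta/2}$ |
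| Atom at 1 plus a non-zero bounded density on $(0,1)$ | $1$ |

By comparison, scale equivariant estimators gain at most $O(k\gamma)$. For $N\ge2k$, the Haff type estimators of [10] gain at most $O(\gamma)$.

The risk of $a_0S$ has a scale part and a shape part. The best equivariant estimator of a single scale parameter is admissible under mild conditions (Brown [4]), so one cannot expect to reduce the scale part uniformly. The shape part is of order $k\gamma$ and can be removed near a target. This saving pays for a small departure from scale equivariance, which gains much more than it costs.

Accepting a small excess risk in return for a local gain is an idea of Hodges and Lehmann [12]. It was developed for a normal mean by Efron and Morris [6] and Bickel [3]; see [1] for recent work. We also borrow the weighted risk argument familiar from Bickel [2], and the Fourier methods of deconvolution (Fan [8]).

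Section 2 contains the reduction to a scalar problem. Section 3 treats variance mixtures, and Section 4 establishes Table 1. The longer proofs are in the Appendix. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Limits on improved estimators

### 2.1. The canonical form of the model

As in [10], an orthogonal change of rows turns $Y$ into a $q\times p$ matrix $Z$ centered at $\theta$ and an $m\times p$ matrix $U$ centered at $0$, with $S=U^\top U$. Put
$$\rho=\operatorname{tr}(\Sigma^{-1}S),\qquad \Theta=U\Sigma^{-1/2}/\sqrt\rho .$$
Then $\Theta$ is uniform on the unit sphere of $\mathbb R^{m\times p}$ and is independent of $\rho$. The law of $\rho$ does not depend on $(\theta,\Sigma)$. We assume $E\rho^2<\infty$ and set
$$\eta=\frac{(E\rho)^2}{E\rho^2},\qquad \varepsilon=\frac{k+1}{m+p+1},\qquad \varepsilon_0=1-\frac{mp+2}{k(m+p+1)}.$$
One has $0<\varepsilon_0<\varepsilon\le4/7$ and $\gamma/2\le\varepsilon\le4\gamma/3$.

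The normal case shows that $E\operatorname{tr}(\Theta\Theta^\top)^2=(m+p+1)/(mp+2)$. Hence the best multiple of $S$ and its risk are
$$a_0=k(1-\varepsilon_0)\frac{E\rho}{E\rho^2},\qquad R(a_0S)=p-\eta k(1-\varepsilon_0).\tag{4}$$
With the constants (15) and (16) of [10], this reads $a_0=K^*/\{K^{**}(p+m+1)\}$. The factor $K^*$ is absent from their formula (19), and we use (4).

Write $\Delta(\hat\Sigma)=R(\hat\Sigma)-R(a_0S)$. We call $\hat\Sigma$ *improved* if $\Delta(\hat\Sigma)\le0$ for all $(\theta,\Sigma)$. For $d\ge0$, define
$$\mathcal G_d=\sup_{\hat\Sigma}\ \inf_{|t|\le d}\ \{-\Delta(\hat\Sigma)\text{ at }(\theta_0,e^t\Sigma_0)\},$$
where the supremum is over all measurable improved estimators (3). Let $\mathcal G_d^S$ be the supremum over those that do not involve $Z$. By affine invariance neither quantity depends on $(\theta_0,\Sigma_0)$, so we take $\theta_0=0$ and $\Sigma_0=I_p$.

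### 2.2. The main result

Let $\zeta>0$ be a random variable with $E\zeta^2<\infty$, and put $\eta_\zeta=(E\zeta)^2/E\zeta^2$ and $v_*=E\zeta^2/E\zeta$. For $j=1,2$, let $P_j$ be the law of $\log\zeta$ under the weight $\zeta^j/E\zeta^j$. Let
$$\kappa=P_1-P_2,\qquad\text{so that}\qquad\kappa(dx)=(v_*e^{-x}-1)P_2(dx).$$
For a measure $\mu$, write $\mu g(t)=\int g(t+x)\,\mu(dx)$. For a Borel function $g$, define
$$D_g=P_2g^2-2\kappa g,$$
with $D_g(t)=\infty$ when $P_2g^2(t)=\infty$.

If $x=e^t\zeta$ is observed, the estimator $\hat\sigma=x\{1+g(\log x)\}/v_*$ satisfies
$$E(\hat\sigma e^{-t}-1)^2=1-\eta_\zeta+\eta_\zeta D_g(t).\tag{5}$$
Our scalar problem is
$$\Lambda^\zeta_d(\epsilon)=\sup\Big\{\inf_{|t|\le d}\{\epsilon-D_g(t)\}\ :\ D_g\le\epsilon\text{ on }\mathbb R\Big\},\qquad\epsilon>0.$$
Its value does not change when $\zeta$ is multiplied by a constant, and it is non-decreasing in $\epsilon$. Moreover,
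$$\Lambda_d(\lambda\epsilon)\ge\lambda\Lambda_d(\epsilon)\ \ (0<\lambda\le1),\qquad \epsilon\le\Lambda_d(\epsilon)\le1/\eta_\zeta\ \ (\epsilon\le1),\tag{6}$$
$$D_g\le1\ \Longrightarrow\ P_2g^2\le4/\eta_\zeta.\tag{7}$$
Indeed, (6) follows from $D_{\lambda g}\le\lambda D_g$, from the choice $g=0$, and from (5). The Cauchy–Schwarz inequality gives $(\kappa g)^2\le(\eta_\zeta^{-1}-1)P_2g^2$, and this yields (7).

**Theorem 2.1.** *Let $k\ge3$ and $d\ge0$. Consider any generator with $E\rho^2<\infty$ and $\eta\ge\eta_0>0$.*

*(i) There is $c>0$, depending only on $\eta_0$, such that*
$$c\,\eta k\,\Lambda_d^\rho(\varepsilon)\le\mathcal G_d^S\le\eta k\,\Lambda_d^\rho(\varepsilon).$$

*(ii) As $k\to\infty$ and $\gamma\to0$, we have $\mathcal G_d^S\sim\eta k\,\Lambda_d^\rho(\varepsilon)$, uniformly in $d$ and in such generators.*

*(iii) If $G$ depends only on $S$ and is homogeneous of degree one, then $-\Delta(\hat\Sigma)\le\eta k\varepsilon$ at every $\Sigma$.*

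The upper bounds and part (iii) are proved in Appendix A.1. The lower bounds come from the following construction.

### 2.3. A new risk inequality

Write $S=H_1\operatorname{diag}(l_1,\dots,l_k)H_1^\top$, where the $l_i$ are the positive eigenvalues. Put
$$z_i=\frac{kl_i}{\operatorname{tr}S}-1,\qquad T=\sum_iz_i^2,\qquad u=\min\{1,(k\gamma/T)^{5/4}\}.$$
For $0<\delta\le1/2$, let
$$\omega=1-\frac{11}{4k},\qquad\lambda=\frac{1-\varepsilon_0}{1+2\delta},\qquad\varepsilon_1=(1-\delta)\omega^2\gamma.$$
To a function $g$ we associate the estimator
$$\hat\Sigma_g=a_0H_1\operatorname{diag}\Big(l_i\big[1+\lambda u\{g(\log\operatorname{tr}S)-\omega z_i\}\big]_+\Big)H_1^\top .\tag{8}$$
The term $-\omega z_i$ shrinks toward sphericity, in the spirit of [13, 17]. The term $g$ corrects the scale.

**Proposition 2.1.** *Take $\zeta=\rho$, and assume $\eta\ge\eta_0$ and $D_g\le\varepsilon_1$. Let $\vartheta=\log\operatorname{tr}(\Theta\Sigma\Theta^\top)$. Then, for every $\Sigma$,*
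$$\frac{\Delta(\hat\Sigma_g)}{\eta k}\le-\lambda(1-\varepsilon_0)\,E\big[u\{\varepsilon_1-D_g(\vartheta)\}\big]+C\gamma^{9/4},$$
*where $C$ depends only on $\delta$ and $\eta_0$.*

We absorb the remainder with a triangular estimator of the type used in [13, 18, 20].

**Lemma 2.1.** *There is a positive semidefinite, orthogonally invariant estimator $\hat\Sigma_\triangle$ of the form (3), depending only on $S$, such that $\Delta(\hat\Sigma_\triangle)\le-c\,\eta k\gamma^2$ for every $\Sigma$. The constant $c$ is absolute.*

Both results are proved in Appendix A.1.

**Proof of the lower bounds in Theorem 2.1.** With $C$ and $c$ as in these two results, choose $\mu\in(0,1)$ so that $(1-\mu)C\gamma^{9/4}=\mu c\gamma^2$. The loss is convex, so $(1-\mu)\hat\Sigma_g+\mu\hat\Sigma_\triangle$ is improved.

At $\Sigma=e^tI_p$ we have $\vartheta=t$. Taking the supremum over $g$ and using (6) gives
$$\mathcal G_d^S\ge\frac{\lambda(1-\varepsilon_0)\,E_I(u)}{1+(C/c)\gamma^{1/4}}\ \min\{1,\varepsilon_1/\varepsilon\}\ \eta k\,\Lambda_d^\rho(\varepsilon),$$
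where $E_I$ is the expectation at $\Sigma=I_p$.

By Lemma A.1, $E_I(u)$ is bounded below and tends to one as $k\to\infty$. Since $\omega\ge1/12$, the choice $\delta=1/2$ proves (i). As $k\to\infty$ and $\gamma\to0$, the factor in front of $\eta k\Lambda_d^\rho(\varepsilon)$ tends to $(1-\delta)/(1+2\delta)$. Letting $\delta\to0$ proves (ii). ∎

The estimators that attain these bounds are thus positive semidefinite and orthogonally invariant.

## 3. Variance mixtures of normals

From now on, $\mathcal E$ is $\sqrt V$ times an independent $\mathcal N(0,I_n\otimes\Sigma)$ matrix. The law of $V$ does not depend on the dimensions, and $EV^2<\infty$. Here $\rho=V\chi^2_{kN}$, so
$$\eta=\frac{kN}{kN+2}\,\eta_V,\qquad R(a_0S)=p-\eta_Vk(1-\varepsilon).\tag{9}$$
We write $s=\sqrt\varepsilon$. Unless marked otherwise, $P_j$, $\kappa$, $D_g$ and $\Lambda_d$ refer to $\zeta=V$. The constants in $\asymp$ depend only on the law of $V$.

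The next theorem allows $G$ to depend on $Z$. It is proved in Appendix A.1.

**Theorem 3.1.** *For $k\ge3$ and $d\ge0$,*
$$c\,\eta_Vk\,\Lambda_{d+s}(s^2)\le\mathcal G_d^S\le\mathcal G_d\le\eta_Vk\,\Lambda_d(s^2),$$
*where $c>0$ depends only on $\eta_V$. As $k\to\infty$ and $\gamma\to0$, $c$ may be replaced by $1-o(1)$, uniformly in $d$.*

For normal noise, $D_g=g^2$ and $\Lambda_d(s^2)=s^2$. Hence $\mathcal G_d\asymp k\gamma$, which is the first line of Table 1.

Now suppose that $V$ is non-degenerate and that $EV^{2+\delta_0}<\infty$ for some $\delta_0>0$. The function $K(y)=\kappa(-\infty,y]$ is non-negative, because $\kappa$ has total mass zero and changes sign once, from positive to negative. It is bounded below by a positive constant on some interval, and it has exponentially decaying tails. Put
$$J=\int K=\frac{E(V^2\log V)}{EV^2}-\frac{E(V\log V)}{EV}>0.$$
For bounded, absolutely continuous, monotone $g$, integration by parts gives
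$$\kappa g(t)=-\int g'(t+y)K(y)\,dy.\tag{10}$$

**Theorem 3.2.** *Let $V$ be non-degenerate with $EV^{2+\delta_0}<\infty$. Uniformly in $3\le k\le N$ and $d\ge1$,*
$$\mathcal G_d\asymp k\big(\gamma+\sqrt\gamma/d\big).$$
*If $k\to\infty$, $d\to\infty$ and $d\sqrt\gamma\to0$, then $\mathcal G_d\sim2\eta_VJk\sqrt\gamma/d$.*

**Proof.** We use Lemma A.3(a) of the Appendix and the inequality $1/(1-e^{-x})\le1+1/x$. As $s\to0$, they give
$$\Lambda_d(s^2)\le\frac{(2+o(1))s^2}{1-e^{-sd/J}}\le(2+o(1))(s^2+Js/d).$$
When $s$ is bounded away from zero, (6) gives a bound of the same order.

Conversely, fix $y_0>0$. Let $g$ decrease linearly from $s$ to $-s$ on $[-d-y_0,\,d+y_0]$ and be constant on each side. By (10), $D_g\le s^2$ everywhere, and
$$s^2-D_g(t)\ge\frac{2s}{d+y_0}\int_{-y_0}^{y_0}K\qquad(|t|\le d).$$
Also $\Lambda_d(s^2)\ge s^2$. Take $y_0$ large and apply Theorem 3.1. ∎

In particular $\mathcal G_0\ge\mathcal G_1\ge ck\sqrt\gamma$. By Theorem 2.1(iii), scale equivariant estimators based on $S$ therefore obtain a vanishing share of the possible gain as $\gamma\to0$.

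## 4. Examples

Over a range of scales, Theorem 3.2 gives the same order for all the mixtures it covers. At a single point the order depends on the mixing law. Propositions 4.1–4.3 are proved in Appendix A.3.

### 4.1. Beta mixtures

**Proposition 4.1.** *Let $V$ have density $v^{\alpha-1}(1-v)^{\beta-1}h(v)$ on $(0,1)$, where $\alpha,\beta>0$, $h\in C^\infty[0,1]$, $h\ge0$ and $h(1)>0$. Uniformly in $3\le k\le N$,*
$$\mathcal G_0\asymp k\times\begin{cases}\gamma^{\beta/2},&\beta<1/2,\\ \gamma^{1/4}\log^{1/2}(e/\gamma),&\beta=1/2,\\ \gamma^{\beta/(2\beta+1)},&\beta>1/2.\end{cases}$$
*If instead $V$ has an atom of mass in $(0,1)$ at $1$, and otherwise a bounded density on $(0,1)$, then $\mathcal G_0\asymp k$.*

Constant $h$ gives the beta laws. If $h$ vanishes near $0$, the generator satisfies condition (18) of [10] in every dimension. So every exponent of $\gamma$ in $(0,1/2)$ occurs inside their class. Our mixing law is fixed, whereas their simulations let $\alpha$ grow with $mp$.

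### 4.2. Student and contaminated normal distributions

**Proposition 4.2.** *Let $V=\nu/\chi^2_\nu$ with $\nu>4$. Then $\mathcal G_0\asymp k\sqrt\gamma\log(e/\gamma)$, uniformly in $3\le k\le N$. As $k\to\infty$ and $\gamma\to0$,*
$$\mathcal G_0\sim\frac{2}{\pi^2(\nu-2)}\,k\sqrt\gamma\,\log(1/\gamma).$$

Here $1-\eta_V=2/(\nu-2)$. By (9), when $p\to\infty$ and $m/p\to\infty$, the largest relative risk reduction is
$$\frac{\mathcal G_0}{R(a_0S)}\sim\frac1{\pi^2}\sqrt{\frac pm}\,\log\frac mp ,$$
whatever the fixed value of $\nu>4$.

**Proposition 4.3.** *Let $V$ take exactly two values $v_1<v_2$. Then $\mathcal G_0\asymp k\sqrt\gamma$, uniformly in $3\le k\le N$. As $k\to\infty$ and $\gamma\to0$,*
$$\mathcal G_0\sim\frac{4\eta_VJ}{\log(v_2/v_1)}\,k\sqrt\gamma.$$

### 4.3. The Haff type and Konno estimators

The estimators in Section 4 of [10] are $a_0\{S+y(S)\,SS^+/\operatorname{tr}S^+\}$. When $N\ge2k$, the conditions given there force $0\le y\le4\gamma$.

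In the notation of (A.2) below, these estimators correspond to a positive semidefinite $A$ with trace $y$. Hence, by Lemma A.1, at every $\Sigma$,
$$-\Delta\le2E_1\operatorname{tr}(AQ)\le8\gamma\,E(1+b)\le C\gamma.$$
For the mixtures of Theorem 3.2, the largest possible gain exceeds this by a factor of order at least $k/\sqrt\gamma=\sqrt{mp}$.

## 5. Conclusions and perspectives

For $k\ge3$, the largest gain of an improved estimator (3) based on $S$ is governed by a scalar problem for the radial variable. For variance mixtures, allowing dependence on $Z$ changes none of the orders or constants found above.

The optimal estimators are tuned to a target $\Sigma_0$. Those in Propositions 4.1 and 4.2 are designed for a narrow range of scales, and Theorem 3.2 shows what can be kept over a wide range. We have not treated $k=2$, where the divergence bound of Lemma A.2 fails. The exact constants for beta mixtures also remain open.

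## Appendix

### A.1. Risk calculations

**Proof of the upper bounds in Theorems 2.1 and 3.1, and of Theorem 2.1(iii).** Let $(\theta,\Sigma)=(0,e^tI_p)$. An estimator (3) is symmetric and has rank at most $k$. Therefore
$$L(\Sigma,\hat\Sigma)\ge p-k+k\,(e^{-t}\operatorname{tr}\hat\Sigma/k-1)^2 .$$

For Theorem 2.1, take $\zeta=\rho$. The law of $S$ given $x=e^t\zeta=\operatorname{tr}S$ does not depend on $t$. For Theorem 3.1, take $\zeta=V$. The law of $(Z,S)$ given $x=e^t\zeta$ again does not depend on $t$.

In both cases, define $g$ by
$$E[\operatorname{tr}\hat\Sigma/k\mid x]=x\{1+g(\log x)\}/v_* .$$
This expectation exists almost surely at each $t$ where the risk is finite. Jensen's inequality and (5) give $R(\hat\Sigma)\ge p-k\eta_\zeta+k\eta_\zeta D_g(t)$. By (4) or (9),
$$-\Delta(\hat\Sigma)\le k\eta_\zeta\{\varepsilon-D_g(t)\}.$$
If $\hat\Sigma$ is improved, then $D_g\le\varepsilon$ on $\mathbb R$, and the upper bounds follow.

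If $G(S)$ is homogeneous of degree one, then $g$ is constant and $D_g=g^2\ge0$. Affine invariance extends the resulting bound to every $\Sigma$, which proves (iii). ∎

Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the column space of $U$. Define
$$Q=k(1-\varepsilon_0)\Theta\Theta^\top,\qquad B=Q-\Pi,\qquad b=\|B\|,\qquad\bar\rho=\rho\,E\rho/E\rho^2,$$
where $\|\cdot\|$ is the spectral norm. For symmetric $A=\Pi A\Pi$, the loss of $a_0U^\top(\Pi+A)U$ is
$$p-2\bar\rho\operatorname{tr}\{(\Pi+A)Q\}+\bar\rho^2\operatorname{tr}\{(\Pi+A)Q\}^2.\tag{A.1}$$
Let $E_j$ denote expectation under the weight $\rho^j/E\rho^j$. Then
$$\Delta/\eta=E_2\{2\operatorname{tr}(AQ^2)+\operatorname{tr}(AQ)^2\}-2E_1\operatorname{tr}(AQ).\tag{A.2}$$

**Lemma A.1.** *For each $j\ge1$, $Eb^j\le C_j\gamma^{j/2}$. Moreover $E_I(u)\ge c$, and $E_I(u)\to1$ as $k\to\infty$, uniformly in $N$.*

**Proof.** These quantities depend only on $\Theta$, so we may assume normality and $\Sigma=I_p$. Let $W\sim\mathcal W_k(N,I_k)$ be the smaller Gram matrix of $U$.

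With probability at least $1-2e^{-x^2/2}$, all singular values of $U$ are within $\sqrt k+x$ of $\sqrt N$ [5, Theorem II.13]. Hence $E\|W-NI_k\|^j\le C_j(kN)^{j/2}$. Next,
$$(\rho/k)\,\|k\Theta\Theta^\top-\Pi\|\le2\|W-NI_k\|.$$
The two factors on the left are independent, and $E(\rho/k)^j\ge N^j$. Since $b\le\|k\Theta\Theta^\top-\Pi\|+\varepsilon_0$, the first claim follows.

We have $E_IT=k\varepsilon_0/(1-\varepsilon_0)\le4k\gamma/3$, so Markov's inequality gives $E_I(u)\ge c$.

Finally, $T\le\|W-NI_k\|_F^2/(\rho/k)^2$, and $\rho/(kN)\to1$ in probability. The numerator has mean $Nk(k+1)$. By the Gaussian Poincaré inequality, its variance is at most
$$16k\,E(\|W\|\,\|W-NI_k\|^2)\le Ck^2N^2.$$
Thus $T\le(1+o_P(1))k\gamma$, and $u\to1$ in probability. ∎

Let $\Psi=kUU^\top/\operatorname{tr}S-\Pi$. On the range of $\Pi$ its eigenvalues are the $z_i$. So $\operatorname{tr}\Psi=0$ and $\|\Psi\|_F^2=T$.

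**Lemma A.2.** *For every $\Sigma$, $E[u\operatorname{tr}(\Psi Q)]\ge(1-\varepsilon_0)\,\omega k\gamma\,Eu$.*

**Proof.** Both sides depend only on $\Theta$ and $\Sigma$, so assume normality. The field $u\Psi U$, where $\Psi U=kUU^\top U/\operatorname{tr}S-U$, is Lipschitz in $U$. The independence of $\rho$ and $\Theta$, followed by Stein's identity, gives
$$\frac N{1-\varepsilon_0}E[u\operatorname{tr}(\Psi Q)]=E[u\operatorname{tr}(\Psi U\Sigma^{-1}U^\top)]=E\operatorname{div}(u\Psi U).$$

We have $\operatorname{div}(UU^\top U)=(m+p+1)\operatorname{tr}S$ and $T=k^2\operatorname{tr}S^2/(\operatorname{tr}S)^2-k$. Differentiation then yields
$$\operatorname{div}(\Psi U)=k^2+k-2-2T/k,\qquad\langle\nabla T,\Psi U\rangle=4\Big(T+\sum z_i^3-T^2/k\Big).$$
With $y_i=1+z_i\ge0$, the last expression equals $4\{\sum y_i^3-(\sum y_i^2)^2/\sum y_i\}$. It is non-negative by the Cauchy–Schwarz inequality.

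Let $z=\max z_i$. Then $\sum z_i^3\le zT$, and $T/k\ge z^2/(k-1)$ because $\sum z_i=0$. Since $du/dT\ge-5u/(4T)$, we obtain
$$\operatorname{div}(u\Psi U)\ge u\{k^2+k-7+3T/k-5z\}\ge u\{k^2+k-7-\tfrac{25}{12}(k-1)\}\ge\omega k^2u.$$
The last step uses $k\ge3$. ∎

**Proof of Proposition 2.1.** Put $A=\lambda u\{g(\log\rho+\vartheta)\Pi-\omega\Psi\}$. Write $\Pi+A=A_1-A_2$ for its positive and negative parts. Since $\log\operatorname{tr}S=\log\rho+\vartheta$, we have $\hat\Sigma_g=a_0U^\top A_1U$.

*The positive part.* By (A.1), replacing $\Pi+A$ with $A_1$ increases the loss by at most
$$2\bar\rho^2\operatorname{tr}(A_1QA_2Q)=2\bar\rho^2\operatorname{tr}(A_1BA_2B)\le4\bar\rho^2b^2\|A\|_F^2 .$$
Here we used $A_1A_2=0$, $A_1\preceq\Pi+|A|$, $A_2\preceq|A|$ and $\operatorname{tr}A_2\le\|A\|_F^2$.

*Expansion of the risk.* Since $Q^2=Q+B+B^2$, the right side of (A.2) is
$$-2(E_1-E_2)\operatorname{tr}(AQ)+E_2\{2\operatorname{tr}(AB)+2\operatorname{tr}(AB^2)+\operatorname{tr}(AQ)^2\}.$$
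The quantities $u,\Psi,\vartheta,Q$ are functions of $\Theta$. The first term therefore equals $-2\lambda k(1-\varepsilon_0)E[u\,\kappa g(\vartheta)]$. Also
$$\operatorname{tr}(AB)=-\varepsilon_0\operatorname{tr}A-\lambda\omega u\operatorname{tr}(\Psi Q).$$
Let $\mathcal A=E_2[\|A\|_F^2\mid\Theta]$. Lemma A.2, the Cauchy–Schwarz inequality and $(1+b)^2+4b^2\le(1+3b)^2$ give
$$\frac{\Delta(\hat\Sigma_g)}\eta\le-2\lambda k(1-\varepsilon_0)E\big[u\{\kappa g(\vartheta)+\omega^2\gamma\}\big]+E\big[2\sqrt{k\mathcal A}\,(\varepsilon_0+b^2)+(1+3b)^2\mathcal A\big].$$

*The remainder.* Put $h=P_2g^2(\vartheta)+\omega^2\gamma$, so that $h\le5/\eta_0$ by (7). Since $\operatorname{tr}\Psi=0$ and $u^{4/5}T\le k\gamma$, we have $\mathcal A\le\lambda^2ku^{6/5}h$. Hence
$$2\sqrt{k\mathcal A}\,(\varepsilon_0+b^2)\le\delta\lambda^2kuh+ku^{1/5}(\varepsilon_0+b^2)^2/\delta.$$
Furthermore, $(1+3b)^2\le1+\delta+C_\delta b^4$. By Hölder's inequality and Lemma A.1, the last expectation in the risk bound is at most
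$$(1+2\delta)\lambda^2kE(uh)+Ck\gamma^2(Eu)^{1/5}.$$
Since $(1+2\delta)\lambda=1-\varepsilon_0$, it follows that
$$\frac{\Delta(\hat\Sigma_g)}{\eta k}\le-\lambda(1-\varepsilon_0)E\big[u\{\omega^2\gamma-D_g(\vartheta)\}\big]+C\gamma^2(Eu)^{1/5}.$$
Finally, write $\omega^2\gamma=\varepsilon_1+\delta\omega^2\gamma$ and use
$$\sup_{x\ge0}\{C\gamma^2x^{1/5}-c\delta\gamma x\}\le C'\gamma^{9/4}.\qquad∎$$

**Proof of Lemma 2.1.** Let $\mathbf c_1,\dots,\mathbf c_k$ be the columns of the lower trapezoidal Cholesky factor of $S$. Put $e_i=2i-k-1$ and $x=1/(14N)$, and consider
$$a_0\sum_i(1+xe_i)\,\mathbf c_i\mathbf c_i^\top .$$
This estimator is positive semidefinite. Its risk is constant, by equivariance under lower triangular matrices. By homogeneity and (A.2), $\Delta/\eta$ does not depend on the generator. We may therefore assume normality and $\Sigma=I_p$, so that $a_0=1/(m+p+1)$.

The entries of the Cholesky factor are then independent. The squared diagonal entries are $\chi^2_{m-i+1}$, and the entries below the diagonal are standard normal [20, Lemma 2.2]. With $w_i=m+p-2i+1$, this gives $E\|\mathbf c_i\|^2=w_i$ and
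$$\mathcal H_{ij}:=E(\mathbf c_i^\top\mathbf c_j)^2=\begin{cases}w_i(w_i+2),&i=j,\\ w_{i\vee j},&i\ne j.\end{cases}$$
Consequently,
$$\Delta=2a_0x\,e^\top(a_0\mathcal H\mathbf 1-w)+a_0^2x^2e^\top\mathcal He.$$
Now $(a_0\mathcal H\mathbf 1-w)_i=a_0\{\sum_{j>i}w_j-(i-1)w_i\}$. Therefore
$$e^\top(a_0\mathcal H\mathbf 1-w)=-a_0\sum_jw_j\,j(j-1)=-a_0\|e\|^2(N-k/2),\qquad\|e\|^2=\frac{k^3-k}3.$$
The row sums of $\mathcal H$ are at most $7N^2$. Hence $\Delta\le-a_0^2\|e\|^2/28\le-ck\gamma^2$.

Following Takemura [19], average this estimator over the orthogonal group to obtain $\hat\Sigma_\triangle$. The bound is preserved by convexity. ∎

**Proof of the lower bound in Theorem 3.1.** Let $\zeta_0=\chi^2_{kN+2}/(kN+2)$, and rescale $\rho$ to $V\chi^2_{kN}/(kN+2)$. Weighting a $\chi^2_{kN}$ variable by itself gives a $\chi^2_{kN+2}$ variable. Hence, for $D_g\le\varepsilon$ and $0<\delta\le1/2$,
$$D^\rho_{(1-\delta)g}(t)=(1-\delta)\,E\big[\{(1-\delta)\zeta_0P_2g^2+2(\zeta_0-1)P_2g-2\kappa g\}(t+\log\zeta_0)\big].$$
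We use (7) and the inequalities
$$(1-\delta)\zeta_0\le1-\frac\delta2+\frac{(\zeta_0-1)^2}{2\delta},\qquad2(\zeta_0-1)P_2g\le\frac\delta2P_2g^2+\frac{2(\zeta_0-1)^2}\delta.$$
Since $\operatorname{Var}\zeta_0\le4\varepsilon/k^2$, they give
$$D^\rho_{(1-\delta)g}(t)\le(1-\delta)\{ED_g(t+\log\zeta_0)+C\varepsilon/k^2\},$$
where $C$ depends only on $\delta$ and $\eta_V$. By (6),
$$\Lambda_d^\rho(\varepsilon)\ge\frac{1-\delta}{1+C/k^2}\ P(|\log\zeta_0|\le s)\ \Lambda_{d+s}(\varepsilon).$$
Since $s\sqrt{kN}\ge k/\sqrt2$, the central limit theorem shows that this probability is bounded below and tends to one as $k\to\infty$. Theorem 2.1 and (9) complete the proof. ∎

### A.2. The scalar problem

In this subsection, $V$ satisfies the assumptions of Theorem 3.2. Put $\phi(\xi)=\int e^{i\xi x}\kappa(dx)$ and $\hat g(\xi)=\int e^{-i\xi x}g(x)\,dx$, so that $\widehat{\kappa g}=\phi\,\hat g$.

**Lemma A.3.** *As $s\to0$, uniformly in $t_0\in\mathbb R$ and in $g$ with $D_g\le s^2$:*

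*(a)* $\displaystyle\int e^{-s|t-t_0|/J}\{s^2-D_g(t)\}\,dt\le(4+o(1))Js$;

*(b)* $\displaystyle\int(1+s|t-t_0|)^{-2}\{g^2(t)+P_2g^2(t)\}\,dt\le Cs$.

**Proof.** Let $w>0$ be integrable, with $\log w$ Lipschitz of constant $\tau\to0$. Since $P_2$ and $K$ have exponential tails,
$$w*P_2=(1+o(1))w,\qquad|w*\kappa|=|w'*K|\le(1+o(1))\tau Jw,$$
uniformly on $\mathbb R$. By (7), $\int wg^2<\infty$ and Fubini's theorem applies. Hence
$$0\le\int w(s^2-D_g)\le s^2\int w+\int w\{(2+o(1))\tau J|g|-(1-o(1))g^2\}.$$

The expression in braces is at most $(1+o(1))\tau^2J^2$. The weight in (a) has $\tau=s/J$ and integral $2J/s$, which proves (a).

The weight in (b) has $\tau=2s$ and integral $2/s$. The expression in braces is then at most $Cs^2-g^2/2$. So $\int wg^2\le Cs$, and (b) follows. ∎

For a function $e$, put $\bar e(t)=\sup_{|y|<1}|e(t+y)|$ and $\|e\|_*=\int\bar e$. Note that $\|e*h\|_*\le\|e\|_*\|h\|_1$.

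**Lemma A.4.** *If $\|e\|_*<\infty$, there is a function $g_0$ with $|g_0|\le C\|e\|_*$ and $\kappa g_0\ge|e|$.*

**Proof.** Choose $y_0$, $c>0$ and $\tau\in(0,1)$ such that $K\ge c$ on $(y_0,y_0+\tau)$. Let
$$g_0(x)=(c\tau)^{-1}\int_x^\infty\bar e(y-y_0)\,dy.$$
By (10), $\kappa g_0(t)\ge\tau^{-1}\int_0^\tau\bar e(t+y)\,dy\ge|e(t)|$. ∎

**Lemma A.5.** *Suppose that $\kappa$ has a density with $(1+|x|)\kappa(x)\in L^2$, and fix $\delta\in(0,1)$. As $s\to0$ and $\Omega\to\infty$, uniformly in $g$ with $D_g\le s^2$,*
$$s^2-D_g(0)\le(1+\delta+o(1))\frac{2Js\Omega}\pi+C_\delta\Big\{\min(s\Omega,\ \sup P_2g^2)+\sqrt s\,\|\phi1_{|\xi|>\Omega}\|_2+s^{3/2}\Big\}.$$

**Proof.** Let $\varphi_0(t)=\{\sin(t/4)/(t/4)\}^4$, whose Fourier transform is supported in $[-1,1]$. Put $\varphi(t)=\varphi_0(\delta\Omega t)$ and $\tau=2\pi/\{(1+\delta)\Omega\}$. Let $\mu$ be the signed measure with masses $\varphi(j\tau)$ at the points $j\tau$, $j\in\mathbb Z$, minus $\tau^{-1}\varphi(t)\,dt$.

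By Poisson summation, $\hat\mu$ vanishes on $[-\Omega,\Omega]$. In particular $\mu$ has total mass zero. Also $\int(1+|t|)\,|\mu|(dt)\le C_\delta$.

The function $\Phi=s^2+2\kappa g=(s^2-D_g)+P_2g^2$ is non-negative. Therefore
$$s^2-D_g(0)\le\sum_j\varphi(j\tau)\Phi(j\tau)=\frac1\tau\int\varphi\,(s^2-D_g)+\frac1\tau\int\varphi\,P_2g^2+2\int g\,(\kappa*\mu).$$
We bound the three terms in turn.

By Lemma A.3(a), the integral of $s^2-D_g$ over any interval of length 2 is at most $(4+o(1))Js$. Since $\varphi\le\min\{1,C(\delta\Omega t)^{-4}\}$, the first term is at most $(4+o(1))Js/\tau$.

The second term is at most $Cs\Omega$ by Lemma A.3(b). It is also at most $C_\delta\sup P_2g^2$.

By Lemma A.3(b) and the Cauchy–Schwarz inequality, the third term is at most $C\sqrt s\,\|(1+s|x|)(\kappa*\mu)\|_2$. Plancherel's theorem gives $\|\kappa*\mu\|_2\le C_\delta\|\phi1_{|\xi|>\Omega}\|_2$. Young's inequality gives $\|x(\kappa*\mu)\|_2\le C_\delta$. ∎

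### A.3. Proofs for the examples

By Theorem 3.1, it suffices to bound $\Lambda_0(s^2)$ from above and $\Lambda_s(s^2)$ from below. By (6), we may assume that $s$ is small.

We use the Fejér kernel $F_\Omega\ge0$, defined by $\hat F_\Omega(\xi)=(1-|\xi|/\Omega)_+$. It has integral one, and
$$F_\Omega(t)\ge\frac{\Omega\cos(\Omega t)}{2\pi}\qquad\text{for }|t|\le1/\Omega.$$

**Proof of Proposition 4.1.** Refer to the case with an atom as $\beta=0$. In all cases $v_*<1$.

For $\beta>0$, the density of $\kappa$ vanishes for $x>0$. For $x<0$, it is $|x|^{\beta-1}$ times a function that is smooth on $(-\infty,0]$, is non-zero at $0$, and decays exponentially together with its derivatives. The standard expansion of Fourier integrals [7, Section 2.8] gives
$$|\phi(\xi)|\asymp|\xi|^{-\beta}\qquad(|\xi|\ge\xi_0)\tag{A.3}$$
for some $\xi_0\ge1$. For $\beta=0$, (A.3) follows from the Riemann–Lebesgue lemma.

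With $\beta_0=1/(v_*-1)$, we also have
$$P_2-\beta_0\kappa=\frac{v_*(e^{-x}-1)}{1-v_*}\,P_2=r(x)\,dx,\qquad0\le r(x)\le Ce^{-|x|}.\tag{A.4}$$

*Upper bounds.* For $\beta=0$, use (6). For $\beta>1/2$, Lemma A.5 and (A.3) give
$$\Lambda_0(s^2)\le C(s\Omega+\sqrt s\,\Omega^{1/2-\beta}+s^{3/2}).$$
The choice $\Omega=s^{-1/(2\beta+1)}$ yields $Cs^{2\beta/(2\beta+1)}$.

For $0<\beta\le1/2$, let $p_2$ be the density of $P_2$. Complete the square on $(-s,0)$ and use Lemma A.3(b) elsewhere:
$$-D_g(0)=\int(2\kappa g-p_2g^2)\le\int_{-s}^0(v_*e^{-x}-1)^2p_2+C\sqrt s\,\Big\{\int_{-\infty}^{-s}(1+|x|)^2\kappa^2\Big\}^{1/2}.$$
This is at most $Cs^\beta$ if $\beta<1/2$, and at most $C\{s\log(1/s)\}^{1/2}$ if $\beta=1/2$.

*Lower bounds.* Choose
$$F=\begin{cases}s^{1+\beta}F_{1/s},&0\le\beta<1/2,\\[1mm] \{s/\log(1/s)\}^{1/2}\displaystyle\sum_{j:\ s^{-1/2}\le2^j\le1/s}2^{-j}F_{2^j},&\beta=1/2,\\[1mm] sF_\Omega\ \text{ with }\ \Omega=s^{-1/(2\beta+1)},&\beta>1/2.\end{cases}$$
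In each case $\|F\|_1\le2s$. On $[-s,s]$, $F$ is at least a constant times $s^\beta$, $\{s\log(1/s)\}^{1/2}$ and $s^{2\beta/(2\beta+1)}$, respectively.

Let $\psi$ be an even Schwartz function with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-\xi_0,\xi_0]$. Define the real function $g_1$ by
$$\hat g_1=(1-\hat\psi)\hat F/\phi,\qquad\text{so that}\qquad\kappa g_1=F-F*\psi.$$
By (A.3), in all three cases,
$$\|g_1\|_\infty\le\|\hat g_1\|_1\le C,\qquad\|g_1\|_2^2\le Cs.$$
For $\beta=1/2$, this uses $\hat F(\xi)\le2\{s/\log(1/s)\}^{1/2}/|\xi|$ and the fact that $\hat F$ vanishes for $|\xi|\ge1/s$.

Put $e(t)=|F*\psi|(t)+\int r(x)g_1^2(t+x)\,dx$. Then $\|e\|_*\le Cs$. Take $g_0$ from Lemma A.4, and let $g_2=g_0+g_1+\beta_0g_1^2$. By (A.4),
$$\kappa g_2\ge F+P_2g_1^2,\qquad g_2^2\le C(g_1^2+s^2).$$
Hence, for a small enough constant $\tau>0$,
$$D_{\tau g_2}\le(C\tau^2-2\tau)P_2g_1^2+C\tau^2s^2-2\tau F\le s^2-2\tau F.$$
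Thus $\Lambda_s(s^2)\ge2\tau\inf_{|t|\le s}F(t)$, which matches the upper bounds. Since $s\asymp\sqrt\gamma$, the result follows. ∎

**Proof of Proposition 4.2.** Here $P_j$ is the law of $\log(\nu/\chi^2_{\nu-2j})$. Therefore
$$\eta_V=\frac{\nu-4}{\nu-2},\qquad J=\frac2{\nu-4},\qquad\phi(\xi)=-i\xi\,(\nu/2)^{i\xi}\,\frac{\Gamma(\nu/2-2-i\xi)}{\Gamma(\nu/2-1)}.$$
The only real zero of $\phi$ is a simple zero at $0$. By Stirling's formula,
$$|\phi(\xi)|\asymp|\xi|^{(\nu-3)/2}e^{-\pi|\xi|/2}\qquad(|\xi|\ge1).$$
The densities of $P_1$ and $P_2$ are at most $Ce^{-c|x|}$. We show that $\Lambda_0(s^2)$ and $\Lambda_s(s^2)$ are both asymptotic to $(2J/\pi^2)s\log(1/s)$. The proposition then follows from Theorem 3.1.

*Upper bound.* Lemma A.3(b) gives $\sup P_2g^2\le Cs$. Apply Lemma A.5 with $\Omega=(1+\delta)\pi^{-1}\log(1/s)$. The expression in braces is $O(s)$, so
$$\Lambda_0(s^2)\le\{(1+\delta)^2+o(1)\}\,(2J/\pi^2)\,s\log(1/s).$$

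*Lower bound.* Let $\Omega=(1-\delta)\pi^{-1}\log(1/s)$. Let $g_2$ decrease from $s$ to $-s$, with $g_2'=-2sF_1$. By (10), $\kappa g_2$ has integral $2Js$. Its Fourier transform is supported in $[-1,1]$ and is Lipschitz with constant $Cs$.

Define $g_1$ by
$$\hat g_1=(2Js\hat F_\Omega-\widehat{\kappa g_2})/\phi.$$
The numerator is at most $Cs\min(1,|\xi|)$ in modulus, and it vanishes for $|\xi|>\Omega$. Hence
$$\kappa(g_1+g_2)=2JsF_\Omega,\qquad\|g_1\|_2^2\le Cs^2e^{\pi\Omega}=Cs^{1+\delta}.$$
Apply Lemma A.4 to $e=(1+1/\delta)P_2g_1^2$. This gives $g_0$ with $|g_0|\le C_\delta s^{1+\delta}$ and $\kappa g_0\ge e$. For $g=g_0+g_1+g_2$ and small $s$,
$$D_g\le(1+\delta)(s+C_\delta s^{1+\delta})^2+e-2\kappa g_0-4JsF_\Omega\le(1+2\delta)s^2-4JsF_\Omega .$$
By (6),
$$\Lambda_s(s^2)\ge\frac{2Js\Omega\cos(\Omega s)}{\pi(1+2\delta)}.$$
Let $s\to0$ and then $\delta\to0$ in both bounds. ∎

**Proof of Proposition 4.3.** We may take $v_1=1$. Put $\tau=\log(v_2/v_1)$. Then $K=J/\tau$ on $[0,\tau)$, and $K=0$ elsewhere.

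The function $g(x)=s\operatorname{sign}(\tau/2-x)$ satisfies $D_g\le s^2$ everywhere. It also satisfies $s^2-D_g(t)=4Js/\tau$ for $|t|<\tau/2$. So $\Lambda_s(s^2)\ge4Js/\tau$ for small $s$.

Conversely, let $D_g\le s^2$ and set $\tilde g(x)=g(\tau\lfloor x/\tau\rfloor)$. Then $D_{\tilde g}(t)=D_g(\tau\lfloor t/\tau\rfloor)\le s^2$. Lemma A.3(a), applied to $\tilde g$, gives
$$\tau\{s^2-D_g(0)\}\le(4+o(1))Js.\qquad∎$$

## References

[1] T.B. Armstrong, P. Kline, L. Sun, Adapting to misspecification, arXiv:2305.14265.

[2] P.J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301–1309.

[3] P.J. Bickel, Minimax estimation of the mean of a normal distribution subject to doing well at a point, in: Recent Advances in Statistics, Academic Press, 1983, pp. 511–528.

[4] L.D. Brown, On the admissibility of invariant estimators of one or more location parameters, Ann. Math. Statist. 37 (1966) 1087–1136.

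[5] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[6] B. Efron, C. Morris, Limiting the risk of Bayes and empirical Bayes estimators, Part I, J. Amer. Statist. Assoc. 66 (1971) 807–815.

[7] A. Erdélyi, Asymptotic Expansions, Dover, 1956.

[8] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19 (1991) 1257–1272.

[9] D. Fourdrinier, A.M. Haddouche, F. Mezoued, Covariance matrix estimation under data-based loss, arXiv:2012.11920.

[10] A.M. Haddouche, D. Fourdrinier, F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, J. Multivariate Anal. 181 (2021) 104680.

[11] L.R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, Ann. Statist. 8 (1980) 586–597.

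[12] J.L. Hodges, E.L. Lehmann, The use of previous experience in reaching statistical decisions, Ann. Math. Statist. 23 (1952) 396–407.

[13] W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp., Vol. 1, 1961, pp. 361–379.

[14] H. Karamikabir, M. Arashi, Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions, arXiv:2607.20576.

[15] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, J. Multivariate Anal. 100 (2009) 2237–2253.

[16] T. Kubokawa, M.S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, Ann. Statist. 27 (1999) 600–609.

[17] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, J. Multivariate Anal. 88 (2004) 365–411.

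[18] I. Olkin, J.B. Selliah, Estimating covariances in a multivariate normal distribution, in: Statistical Decision Theory and Related Topics II, Academic Press, 1977, pp. 313–326.

[19] A. Takemura, An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, Tsukuba J. Math. 8 (1984) 367–376.

[20] H. Tsukuma, Estimation of a high-dimensional covariance matrix with the Stein loss, J. Multivariate Anal. 148 (2016) 1–17; arXiv:1506.00748.
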